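# Moment matching gives √T regret in adversarial average-reward linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in infinite-horizon undiscounted Markov decision processes (MDPs) whose dynamics and rewards are linear in $d$ known features. The dynamics are unknown, an adversary changes the reward function in every round, and the learner sees only its own rewards along one trajectory. When every policy has mixing time at most $\tau$, we give a polynomial-time algorithm with expected regret $\widetilde O(\mathrm{poly}(d,\tau)\sqrt T)$. The rate in $T$ is optimal up to logarithms. The result needs no resets, simulator, feature excitation or lower bound on stationary probabilities. The main step replaces a mixture of exploratory policies by one stationary log-linear policy that matches the feature expectations of all its components. This policy gives information about every direction of the reward vector, so the learner needs to change policies only about $\sqrt T$ times.

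## 1 Introduction

Many control tasks run without interruption while their objectives change. Prices, demands and routing costs need not follow any statistical model, even when the controlled system does. Even-Dar et al. (2009) formalized such tasks as online learning in a uniformly mixing MDP with adversarial rewards. They obtained $\sqrt T$ regret for known tabular dynamics and fully observed reward functions. Neu et al. (2014) obtained this rate under bandit feedback, assuming in addition that every policy visits every state with probability bounded away from zero.

We consider this problem with unknown dynamics, bandit feedback and linear function approximation. Its episodic counterpart was recently solved. Liu et al. (2024) proved a square-root regret bound, and Liu et al. (2026) attained one in polynomial time. Both reduce the problem to a linear bandit over policies, which relies on being able to draw a new policy after every reset.

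Without resets, each change of policy causes a transient. Simulating a reset after every $h$ rounds costs $\widetilde O(\tau T/h)$, and the bound of Liu et al. (2026) then gives regret of order $T^{9/10}$. Even an episodic bound of order $\sqrt{hT}$ would give only $T^{2/3}$, the minimax rate for bandits with switching costs (Dekel et al., 2014). To our knowledge, it was open whether $\sqrt T$ regret is possible in the continuing problem, even with unlimited computation.

We show that it is possible in polynomial time. A linear bandit algorithm explores by randomizing among several feature vectors. We construct one stationary policy that draws a random *tag* together with each action, so that conditioning on the tag recovers these vectors as feature expectations. Exploration then requires no change of policy. The policy belongs to an exponential family with $O(d^2)$ parameters and can be fitted from past transitions. When the fit fails, it returns a cutting plane, and the progress from the cut pays for the failure.

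## 2 Preliminaries

**Problem definition.** An MDP has a state space $\mathcal S$, an action space $\mathcal A$ and an unknown transition kernel $P$. Both spaces are finite, but nothing below depends on $|\mathcal S|$. An adversary fixes reward functions $r_1,\dots,r_T:\mathcal S\times\mathcal A\to[0,1]$ in advance. In round $t$ the learner observes $s_t$, plays $a_t$, observes $R_t=r_t(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. Its regret is
$$
\mathrm{Reg}_T=\max_\pi \mathbf E\sum_{t=1}^T r_t(s_t^\pi,a_t^\pi)-\mathbf E\sum_{t=1}^T R_t .
$$
The maximum is over all stationary policies, and $(s_t^\pi,a_t^\pi)$ is the trajectory of $\pi$ from $s_1$.

**Linear MDPs.** The learner can evaluate features $\phi(s,a)\in\mathbb R^d$. We assume that
$$
P(s'|s,a)=\phi(s,a)^\top\psi(s'),\qquad r_t(s,a)=\phi(s,a)^\top\theta_t
$$
for unknown $\psi$ and $\theta_t$. For $f:\mathcal S\to\mathbb R$, the expected next-state value is therefore $Pf=\phi^\top w_f$, where $w_f=\sum_{s'}\psi(s')f(s')$. We write $\phi_t=\phi(s_t,a_t)$, $\phi^{(j)}$ for the $j$th feature, and $\|v\|_C=(v^\top Cv)^{1/2}$.

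**Stationary distributions.** Let $\mathcal I=\{\pm1\}\times[d]$ be the set of tags. A tagged policy $\pi(i,a|s)$ draws a tag and an action. The tag does not affect the environment. Let $\mathcal M$ be the set of distributions $\mu$ of $(s,I,a)$ that satisfy the flow constraint
$$
\mathbf E_\mu[Pf(s,a)-f(s)]=0\quad\text{for all } f. \tag{1}
$$
This set is convex. Under our mixing assumption it consists exactly of the stationary distributions $\mu_\pi=\nu_\pi(s)\pi(i,a|s)$ of tagged policies. We write
$$
\mu(g)=\mathbf E_\mu[g],\qquad x(\mu)=\mathbf E_\mu[\phi],\qquad y_i(\mu)=\mathbf E_\mu[\mathbf 1\{I=i\}\phi].
$$

## 3 Online learning with adversarial rewards

The algorithm has a policy evaluation step, a moment-matching step and an outer learner. Its parameters are listed in (6).

### 3.1 Policy evaluation without feature excitation

Given the transitions before round $t$, define
$$
\Lambda=I_d+\sum_{k<t}\phi_k\phi_k^\top,\qquad
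\hat w_f=\Lambda^{-1}\sum_{k<t}\phi_kf(s_{k+1}),\qquad
b(s,a)=\min\{1,\kappa\|\phi(s,a)\|_{\Lambda^{-1}}\}.
$$

**Exploration test.** We first check whether a pair with large uncertainty $b$ is easy to reach. Let $U_0=0$, and for $k=1,\dots,n$ let
$$
U_k(s)=\max_a\ \mathrm{clip}_{[0,1]}\max\Big\{2b(s,a)-1,\ \phi(s,a)^\top\hat w_{U_{k-1}}-\beta\|\phi(s,a)\|_{\Lambda^{-1}}\Big\}. \tag{2}
$$
The test *fires* if $U_k(s_t)>1/4$ for some $k\le n$. The corresponding exploration policy plays the maximizing actions of $U_k,U_{k-1},\dots,U_1$ in turn.

**Critic.** Let $\mathcal L$ be the space of functions $v_i^\top\phi(s,a)+c\,b(s,a)+c'$ of $(s,i,a)$. A policy is *log-linear* if $\pi(i,a|s)\propto e^{F(s,i,a)}$ for some $F\in\mathcal L$. For such a policy and an auxiliary reward $\rho\in\mathcal L$, set
$$
Q_w=\rho+\phi^\top w,\qquad V_w(s)=\sum_{i,a}\pi(i,a|s)Q_w(s,i,a).
$$
The critic solves
$$
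\min_{\|(w,J)\|_2\le B}\ \|w-\hat w_{V_w-J}\|_\Lambda \tag{3}
$$
and returns $J$, $Q=Q_w$ and $V=V_w$. Since $\hat w_{V_w-J}$ is affine in $(w,J)$, this is a least-squares problem over a ball.

### 3.2 Moment matching with log-linear policies

The procedure $\mathrm{Fit}(\mathcal R)$ takes a finite set $\mathcal R\subset\mathcal L$. It looks for one policy under which every $\rho\in\mathcal R$ has nearly nonnegative stationary mean. Starting from the uniform policy $\pi_1$, it repeats the following for $k=1,\dots,M$.

1. Run the critic on $(\pi_k,\rho)$ for each $\rho\in\mathcal R$. If every returned $J$ is at least $-\varepsilon$, return $\pi_k$.
2. Otherwise choose $\rho_k$ whose output satisfies $J_k<-\varepsilon$, and set $\pi_{k+1}\propto\pi_ke^{\lambda Q_k}$.

If no policy is returned, the procedure *fails* and outputs $\bar\rho=\frac1M\sum_k\rho_k$. At each state, $\pi_{k+1}$ maximizes entropy plus the mean of $\lambda\sum_{l\le k}Q_l$, so all iterates are log-linear.

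The procedure Realize takes targets $z^i\in[-2,2]^d$, one for each tag, and has two stages.

**Stage 1.** For each $i$, run Fit on
$$
\big\{\pm(\phi^{(j)}-z^i_j)+b/4:\ j\in[d]\big\}.
$$
If a call fails, its output has the form $v^\top(\phi-z^i)+b/4$ with $\|v\|_1\le1$. In that case, return the *cut* $\{x:v^\top(x-z^i)\le0\}$.

**Stage 2.** Otherwise, run Fit on
$$
\Big\{\pm\Big(\mathbf 1\{I=i\}\phi^{(j)}-\frac{z^i_j}{2d}\Big)+b+\varepsilon:\ i\in\mathcal I,\ j\in[d]\Big\}.
$$
Return its policy $\pi$ and the error bound $\xi=2J+3\varepsilon$, where $J$ is the critic's output on $(\pi,b)$.

### 3.3 The learning algorithm

The learner maintains a polytope $K$ and a vector $\Theta$, initially $[-2,2]^d$ and $0$. They define a density proportional to $e^{\Theta^\top x}$ on $K$. Let $m_t^-$ be its mean at the start of round $t$. Let $m_t$ and $C_t$ be its mean and covariance after any cuts in that round.

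Round 1 is a *switch*, and each later round is a switch independently with probability $\zeta$. The switches divide time into *segments*. At a switch $t$, the learner proceeds as follows.

1. Set the center $z$ to $0$ if $t=1$, and otherwise to
$$
z=m_{t-1}+(m_t^--m_{t-1})/\zeta . \tag{4}
$$
2. Recompute $\Lambda$, $\hat w$ and $b$, and keep them fixed for the segment. If the exploration test fires, skip steps 3 and 4. In that case, follow the exploration policy, and act arbitrarily if it finishes before the segment ends.
3. Let $C$ be the current covariance. Compute a vector $\hat z$ and a symmetric matrix $A$ with $\|\hat z-z\|_{C^{-1}}\le1/T$ and $C/2\preceq A^2\preceq C$. Call Realize on the targets $z^{(\sigma,j)}=\hat z+\sigma Ae_j/16$. If it returns a cut, intersect $K$ with the cut, reset $z$ to the new mean, and repeat this step.
4. Play the returned policy $\pi$ throughout the segment, and set $\alpha=128d^{5/2}\xi$.

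A *learning round* is a round $t$ whose segment reached step 4 and began at a time $t_0$ with $H\le t-t_0<\bar n$. If the tag drawn in such a round is $(\sigma_t,j_t)$, the learner sets
$$
\hat\theta_t=16d\,R_t\,\sigma_tA^{-1}e_{j_t},\qquad g_t=\hat\theta_t-\alpha\Theta_t,\qquad \Theta_{t+1}=\Theta_t+\eta g_t. \tag{5}
$$
In all other rounds $g_t=0$ and $\Theta$ is unchanged. If the total number of cuts exceeds $T^2$, the learner acts arbitrarily from then on.

The extrapolation (4) compensates, in expectation, for holding the center fixed while $m_t$ moves. The shrinkage term in (5) compensates for the bias caused by inexact moment matching.

### 3.4 Regret analysis

We make two assumptions.

**Assumption A1 (Uniform mixing).** There is a known integer $\tau$ such that every stationary policy has a stationary state distribution $\nu_\pi$ with $\mathrm{TV}(P_\pi^k(s,\cdot),\nu_\pi)\le2^{-\lfloor k/\tau\rfloor}$ for all $s$ and $k$.

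**Assumption A2 (Normalization).** We have $\|\phi(s,a)\|_2\le1$, $\|\theta_t\|_2\le\sqrt d$, and $\|w_f\|_2\le\sqrt d\,\|f\|_\infty$ for all $f$.

Assumption A1 holds if every policy has mixing time at most $\tau$. It is weaker than the one-step contraction assumed by Even-Dar et al. (2009). Assumption A2 is the usual scaling for linear MDPs (Jin et al., 2020).

Let $L=\ln(2d|\mathcal A|T)$, and let $\widetilde O$ hide absolute constants and powers of $L$. For a large enough absolute constant $c_0$, set
$$
\begin{gathered}
H=\tau\lceil\log_2T\rceil,\quad B=25\tau\sqrt d,\quad \beta=c_0d\sqrt L,\quad \kappa=64\beta BH,\\
n=\Big\lceil\tfrac1\tau\sqrt{T/d}\Big\rceil,\quad \zeta=\frac1{2n},\quad \bar n=\lceil2nL\rceil,\quad \varepsilon=\frac{24BH}{n},\\
\lambda=\frac{\varepsilon}{8B^2},\quad M=\Big\lceil\frac{32B^2L}{\varepsilon^2}\Big\rceil,\quad G=1100d^3,\quad \eta=\frac1{64G\bar n}.
\end{gathered} \tag{6}
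$$
We take $T\ge2$. If $\varepsilon>1$, then $T=\widetilde O(d\tau^3\sqrt T)$ and any behavior meets our regret bound. We therefore assume $\varepsilon\le1$. This implies $T\ge32$ and $d,B,H,n,1/\varepsilon\le T$.

The first lemma, proven in Appendix A, bounds the critic's error under all stationary distributions at once.

**Lemma 3.1 (Evaluation error).** *Let A1 and A2 hold. There are events $\mathcal E_t$, each determined by the transitions before round $t$, that hold for all $t\le T$ with probability at least $1-1/T$. On $\mathcal E_t$ the following statements hold.*

*(a) If the test fires, then with probability at least $1/4$ the exploration policy plays a pair with $b>1/2$ within $n$ steps.*

*(b) If the test does not fire, then every critic call made by Realize satisfies*
$$
\big|\mu(\rho)-J-\mu(Q-V)\big|\le\tfrac14\big(\mu(b)+\varepsilon\big)\qquad\text{for all }\mu\in\mathcal M. \tag{7}
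$$

The second lemma, proven in Appendix B, gives the guarantee of Realize.

**Lemma 3.2 (Match or cut).** *Suppose that $\mathcal E_t$ holds and the test does not fire. For any targets in $[-2,2]^d$, Realize returns one of the following.*

*(a) A halfspace that has a target on its boundary and contains $x(\mu)+[-\varepsilon/4,\varepsilon/4]^d$ for every $\mu\in\mathcal M$.*

*(b) A log-linear policy $\pi$ and a number $\xi$ such that*
$$
\max_{i\in\mathcal I}\Big\|y_i(\mu_\pi)-\frac{z^i}{2d}\Big\|_\infty\le\xi,\qquad \varepsilon\le\xi\le4\big(\mu_\pi(b)+\varepsilon\big).
$$

**Theorem 3.3 (Regret).** *Under A1 and A2, the algorithm of Section 3.3 satisfies*
$$
\mathrm{Reg}_T=\widetilde O\Big(\big(d^{11/2}\tau^2+d^{9/2}\tau^3\big)\sqrt T\Big).
$$
*It uses $\mathrm{poly}(d,|\mathcal A|,T)$ arithmetic operations and evaluates features only at visited states.*

Appendix C contains the proof. It uses one potential function to account for both the reward estimates and the cuts.

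**Remark 1.** The exponent of $T$ is optimal, since a one-state MDP is an adversarial bandit (Auer et al., 2002). We have not optimized the powers of $d$ and $\tau$.

**Remark 2.** Assumption A1 cannot be replaced by a bound on the diameter. Under that condition, regret $\widetilde\Omega(T^{2/3})$ is unavoidable even with known deterministic transitions (Dekel et al., 2014).

## 4 Related work

**Adversarial rewards without resets.** Dick et al. (2014) cast the tabular problem with known dynamics as online linear optimization over stationary distributions. Rivera Cardoso et al. (2019) extend this approach to large state spaces by approximating those distributions linearly. They assume known dynamics and full information, and compete with the approximating class. Dai et al. (2022) treat bandit feedback in known communicating tabular MDPs, where the $T^{2/3}$ barrier applies. For a fixed reward function, square-root regret in average-reward linear MDPs is known (Wei et al., 2021; Hong et al., 2025).

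**Episodic adversarial linear MDPs.** Luo et al. (2021) obtained sublinear regret with unknown dynamics and bandit feedback. The square-root bounds of Liu et al. (2024, 2026) are the closest results to ours. Like them, we view feature expectations as the actions of a linear bandit whose feasible set is unknown. Tagged moment matching and the extrapolation (4) allow us to dispense with resets.

**Maximum entropy and feature matching.** Matching feature expectations is standard in apprenticeship learning, where game-theoretic methods return mixtures of policies (Syed and Schapire, 2007). Maximizing causal entropy gives a single exponential-family policy (Ziebart et al., 2010). In ergodic linear MDPs, Lazić et al. (2020) replace the stationary distribution of a given policy by an exponential family that matches feature expectations under regression estimates of the dynamics. Their evaluation bound assumes feature excitation. Section 3.2 applies this kind of replacement to a tagged policy, with $2d$ prescribed conditional means and no excitation.

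The update in Fit is that of Even-Dar et al. (2009) and Politex (Abbasi-Yadkori et al., 2019). Constrained least-squares critics like (3) appear in Zanette et al. (2021). The test (2) combines the explore-or-exploit principle of Kearns and Singh (2002) with pessimistic value iteration (Jin et al., 2021).

**Linear bandits and infrequent updates.** The estimator in (5) follows Abernethy et al. (2008), with the entropic barrier of Bubeck and Eldan (2015). Our shrinkage term is a form of the increasing learning rates used by Lee et al. (2020). Cutting near the centroid follows Bertsimas and Vempala (2004), and Daskalakis et al. (2025) learn with oracles that return either a usable point or a cut. Lazy algorithms that preserve expected performance go back to Kalai and Vempala (2005). The rule (4) has this property even though the feedback depends on the policy being held.

## 5 Conclusion and future work

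Under uniform mixing, adversarial linear MDPs admit efficient learning at the $\sqrt T$ rate from one trajectory with bandit feedback. Our guarantee holds in expectation, against an oblivious adversary, and uses a known bound on the mixing time. We leave open a high-probability guarantee, adaptation to unknown $\tau$, and the optimal dependence on $d$ and $\tau$.

## References

- Abbasi-Yadkori, Bartlett, Bhatia, Lazić, Szepesvári, Weisz. POLITEX: Regret bounds for policy iteration using expert prediction. ICML, 2019.
- Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Abernethy, Hazan, Rakhlin. Competing in the dark. COLT, 2008.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Bertsimas, Vempala. Solving convex programs by random walks. JACM, 2004.
- Bubeck, Eldan. The entropic barrier. COLT, 2015.
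- Cesa-Bianchi, Lugosi. *Prediction, Learning, and Games*. 2006.
- Chewi. The entropic barrier is $n$-self-concordant. Geometric Aspects of Functional Analysis, 2023.
- Dai, Luo, Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS, 2022.
- Daskalakis, Farina, Fishelson, Pipis, Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. STOC, 2025.
- Dekel, Ding, Koren, Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- Dick, György, Szepesvári. Online learning in Markov decision processes with changing cost sequences. ICML, 2014.
- Even-Dar, Kakade, Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
- Hong, Chae, Zhang, Lee, Tewari. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. AISTATS, 2025.
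- C. Jin, Yang, Wang, Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- Y. Jin, Yang, Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- Kalai, Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- Kearns, Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- Lazić, Yin, Farajtabar, Levine, Görür, Harris, Schuurmans. A maximum-entropy approach to off-policy evaluation in average-reward MDPs. NeurIPS, 2020.
- Lee, Luo, Wei, Zhang. Bias no more. NeurIPS, 2020.
- Liu, Wei, Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- Liu, Wei, Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. ICLR, 2024.
- Lovász, Vempala. Fast algorithms for logconcave functions. FOCS, 2006.
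- Lovász, Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- Luo, Wei, Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
- Nesterov. *Introductory Lectures on Convex Optimization*. 2004.
- Neu, György, Szepesvári, Antos. Online Markov decision processes under bandit feedback. IEEE Trans. Autom. Control, 2014.
- Rivera Cardoso, Wang, Xu. Large scale Markov decision processes with changing rewards. NeurIPS, 2019.
- Syed, Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.
- Wei, Jafarnia-Jahromi, Luo, Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS, 2021.
- Zanette, Wainwright, Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.
- Ziebart, Bagnell, Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

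## A Evaluation error

### A.1 Preliminaries

Let $\Lambda_t=I_d+\sum_{k<t}\phi_k\phi_k^\top$. Then $\ln\det\Lambda_{T+1}\le dL$.

**Lemma A.1** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 11 and 12).

*(a) For a fixed $f$ with $\|f\|_\infty\le1$, with probability at least $1-\delta$, for all $t\le T$,*
$$
\Big\|\sum_{k<t}\phi_k\big(f(s_{k+1})-Pf(s_k,a_k)\big)\Big\|^2_{\Lambda_t^{-1}}\le dL+2\ln(1/\delta).
$$

*(b) $\sum_{t\le T}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2dL$.*

*(c) For $k\le t$ and any $v$, $\|v\|^2_{\Lambda_k^{-1}}\le(\det\Lambda_t/\det\Lambda_k)\|v\|^2_{\Lambda_t^{-1}}$.*

### A.2 Proof of Lemma 3.1

**The events $\mathcal E_t$.** The algorithm regresses two kinds of functions.

- The functions $U_k$ are specified by the matrix $\Lambda^{-1/2}$, of norm at most 1, and a vector of norm at most $T$.
- The functions $V_w-J$ are averages of an element of $\mathcal L$ under the softmax of another. They are specified by $\Lambda^{-1/2}$ and $O(d^2)$ coefficients of size $O(B+\lambda MB)$. Every auxiliary reward satisfies $|\rho|\le5$, so $|V_w-J|\le2B$ throughout the ball in (3).

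Divide functions of the second kind by $2B$. Let $\mathcal F$ be the deterministic class obtained by letting all these parameters vary over their ranges, keeping only functions bounded by 1. It has $O(d^2)$ parameters. Their ranges, and the Lipschitz constant of the parametrization in sup norm, are at most $(c_0TL)^{O(1)}$. Here we use that softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Thus $\mathcal F$ has a $1/T$-net of log-cardinality $O(d^2(L+\ln c_0))$.

For any $f$,
$$
\Lambda_t(\hat w_f-w_f)=\sum_{k<t}\phi_k\big(f(s_{k+1})-Pf(s_k,a_k)\big)-w_f .
$$
Apply Lemma A.1(a) with a union bound over the net. Passing from the net to $\mathcal F$ changes the $\Lambda_t^{-1}$-norm of the sum by at most 2, and the last term contributes at most $\sqrt d$. For large enough $c_0$, with probability at least $1-1/T$ the event
$$
\mathcal E_t:\qquad\|\hat w_f-w_f\|_{\Lambda_t}\le\beta\quad\text{for all }f\in\mathcal F
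$$
holds for all $t\le T$. On this event, $|\phi^\top\hat w_f-Pf|\le\beta\|\phi\|_{\Lambda^{-1}}$ at every state-action pair, for all $f\in\mathcal F$.

**Part (a).** Let $p_k(s)$ be the probability that the $k$-step exploration policy started at $s$ plays a pair with $b>1/2$. We show by induction that $U_k\le p_k$. This holds for $k=0$.

Let $a$ be the maximizing action in (2). If $b(s,a)>1/2$, then $p_k(s)=1$. Otherwise $2b(s,a)-1\le0$, and
$$
U_k(s)\le PU_{k-1}(s,a)\le Pp_{k-1}(s,a)=p_k(s).
$$

**Stationary probability of $\{b=1\}$.** Suppose now that the test does not fire. For all $(s,a)$,
$$
PU_{k-1}(s,a)\le U_k(s)+(2\beta/\kappa)\,b(s,a).
$$
If $b(s,a)<1$, this follows from $\mathcal E_t$ and (2). If $b(s,a)=1$, it holds because $U_k(s)=1$. Averaging over $k$ shows that $\bar U=\frac1n\sum_{k=1}^nU_k$ satisfies
$$
P\bar U(s,a)\le\bar U(s)+\Delta(s,a),\qquad \Delta=\frac{2\beta}{\kappa}b+\frac1n\le\frac1{8H}. \tag{8}
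$$

Fix $\mu=\mu_\pi\in\mathcal M$. Since $\bar U(s_t)\le1/4$, iterating (8) gives $P_\pi^H\bar U(s_t)\le3/8$. By A1, every $H$-step distribution is within $1/T$ of $\nu_\pi$. Hence $P_\pi^H\bar U(s)\le3/8+2/T\le1/2$ for every state $s$.

Let $D=\bar U-P_\pi^H\bar U$, with positive and negative parts $D_+$ and $D_-$. Stationarity gives $\nu_\pi(D_+)=\nu_\pi(D_-)$. By (8), $D_-(s)$ is at most the expected sum of $\Delta$ over $H$ steps from $s$, so $\nu_\pi(D_-)\le H\mu(\Delta)$. If $b(s,a)=1$ for some $a$, then $\bar U(s)=1$ and $D(s)\ge1/2$. Therefore
$$
\mu(b=1)\le2H\mu(\Delta)=\frac{4\beta H}{\kappa}\mu(b)+\frac{2H}{n}. \tag{9}
$$

**Part (b).** Consider a critic call on $(\pi,\rho)$, and let $\rho_\pi(s)$ be the mean of $\rho$ under $\pi(\cdot|s)$. Set
$$
J^\circ=\mu_\pi(\rho),\qquad h=\sum_{k\ge0}(P_\pi^k\rho_\pi-J^\circ).
$$
Assumption A1 gives $\|h\|_\infty\le20\tau$, so $(w_h,J^\circ)$ is feasible in (3). Moreover $V_{w_h}-J^\circ=\rho_\pi+P_\pi h-J^\circ=h$. On $\mathcal E_t$, the optimal value of (3) is thus at most $2\beta B$.

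Let $(w,J)$ be the critic's solution and let $f=V-J$. A second use of $\mathcal E_t$ gives $\|w-w_f\|_\Lambda\le4\beta B$. The residual $\phi^\top w-Pf$ is also bounded by $3B$ in absolute value, so
$$
|\phi^\top w-Pf|\le\frac{4\beta B}{\kappa}\,b+3B\,\mathbf 1\{b=1\}.
$$
By the flow constraint (1), every $\mu\in\mathcal M$ satisfies
$$
\mu(Q-V)=\mu(\rho)-J+\mu(\phi^\top w-Pf).
$$
By (9), the last term has absolute value at most
$$
\frac{16\beta BH}{\kappa}\mu(b)+\frac{6BH}{n}=\tfrac14\big(\mu(b)+\varepsilon\big).\qquad\square
$$

## B Proof of Lemma 3.2 (match or cut)

**Guarantees of Fit.** Suppose that Fit returns $\pi$. Since $\mu_\pi(Q-V)=0$, inequality (7) gives
$$
\mu_\pi(\rho)\ge-\tfrac14\mu_\pi(b)-\tfrac54\varepsilon\qquad\text{for all }\rho\in\mathcal R. \tag{10}
$$

Suppose instead that it fails. At each state, its update is exponential weights over $2d|\mathcal A|$ choices with gains in $[-2B,2B]$. The standard bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives, for every $(s,i,a)$,
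$$
\frac1M\sum_{k=1}^M\big(Q_k(s,i,a)-V_k(s)\big)\le\frac{L}{\lambda M}+2\lambda B^2\le\frac\varepsilon2 .
$$
Averaging (7) over $k$ and using $J_k<-\varepsilon$, we obtain
$$
\mu(\bar\rho)\le\tfrac14\mu(b)-\tfrac14\varepsilon\qquad\text{for all }\mu\in\mathcal M. \tag{11}
$$

**Stage 1.** If the call for $z^i$ fails, then (11) reads $v^\top(x(\mu)-z^i)\le-\varepsilon/4$ for all $\mu\in\mathcal M$. In particular $v\ne0$. Since $\|v\|_1\le1$, this is outcome (a).

Otherwise, (10) provides for each $i$ a distribution $\mu^i\in\mathcal M$ with
$$
\|x(\mu^i)-z^i\|_\infty\le\tfrac12\mu^i(b)+2\varepsilon .
$$

**Stage 2.** Define $\mu^\circ$ by drawing a uniform tag $i$ and then drawing $(s,a)$ from $\mu^i$. The constraint (1) is linear and does not involve the tag, so $\mu^\circ\in\mathcal M$. This distribution is used only in the proof. Since $y_i(\mu^\circ)=x(\mu^i)/(2d)$ and $\mu^i(b)\le2d\,\mu^\circ(b)$,
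$$
\Big\|y_i(\mu^\circ)-\frac{z^i}{2d}\Big\|_\infty\le\tfrac12\mu^\circ(b)+\varepsilon .
$$
Every auxiliary reward of Stage 2 therefore has $\mu^\circ(\rho)\ge\mu^\circ(b)/2$. The same holds for any average of them, which rules out (11). Hence Fit returns a policy $\pi$, and (10) gives
$$
\max_i\Big\|y_i(\mu_\pi)-\frac{z^i}{2d}\Big\|_\infty\le\tfrac54\mu_\pi(b)+\tfrac94\varepsilon .
$$
Finally, (7) with $\rho=b$ and $\mu=\mu_\pi$ gives
$$
\tfrac32\mu_\pi(b)+\tfrac52\varepsilon\le\xi\le\tfrac52\mu_\pi(b)+\tfrac72\varepsilon .
$$
These two displays imply outcome (b). $\square$

## C Proof of Theorem 3.3 (regret)

### C.1 Preliminaries

For a convex body $K\subset\mathbb R^d$, let $F(\Theta)=\ln\int_Ke^{\Theta^\top x}dx$. The associated density has mean $m=\nabla F(\Theta)$ and covariance $C=\nabla^2F(\Theta)$. The function $F$ is self-concordant, and its conjugate $F^*$ is a $d$-self-concordant barrier for $K$ (Bubeck and Eldan, 2015; Chewi, 2023).

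**Lemma C.1.**

*(a) If $r=\|\Theta'-\Theta\|_C\le1/2$, then $(1-r)^2C\preceq\nabla^2F(\Theta')\preceq(1-r)^{-2}C$ and $F(\Theta')\le F(\Theta)+m^\top(\Theta'-\Theta)+r^2$.*

*(b) We have $\|\Theta\|_C\le\sqrt d$, and $K$ contains every $x$ with $\|x-m\|_{C^{-1}}<1$.*

*(c) If $\|x-m\|_{C^{-1}}\le r$, every halfspace with $x$ on its boundary has probability at least $1/e-r$.*

*(d) For every $u\in K$, $\|u-m\|_{C^{-1}}\le\Theta^\top(m-u)+4d$.*

*Proof.* Parts (a) and (b) are standard consequences of self-concordance (Nesterov, 2004, Sections 4.1 and 4.2). For (c), a one-dimensional log-concave distribution of unit variance has density at most 1, and has mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007).

For (d), let $r=\|u-m\|_{C^{-1}}$ and $p=(u+m)/2$. Note that $\nabla F^*(m)=\Theta$ and $\nabla^2F^*(m)=C^{-1}$. The barrier inequality and self-concordance (Nesterov, 2004, Theorems 4.2.4 and 4.1.7) give
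$$
\nabla F^*(p)^\top(u-p)\le d,\qquad (\nabla F^*(p)-\Theta)^\top(p-m)\ge\frac{(r/2)^2}{1+r/2}\ge\frac r2-1 .
$$
Since $u-p=p-m=(u-m)/2$, these imply $r\le\Theta^\top(m-u)+2d+2$. $\square$

We first analyze an idealized run, which differs from the algorithm in three ways. It has no limit on the number of cuts. Its computations in step 3 always meet the stated accuracy. From the first switch at which $\mathcal E_t$ fails, it is *idle*: it performs only step 1 and acts arbitrarily. Section C.3 transfers the result to the actual algorithm.

**Lemma C.2 (Stability).** *In every round of a segment that reaches step 4, $C_t\preceq4A^2$. In every round,*
$$
\|g_t\|_{C_t}\le G,\qquad\|m_{t+1}^--m_t\|_{C_t^{-1}}\le2\eta G .
$$
*Every center and target is within $C^{-1}$-distance $1/8$ of the mean at the time it is chosen. In particular, all of them lie in $[-2,2]^d$.*

*Proof.* We use induction over time. Consider a segment that starts at $t_0$ and reaches step 4. Its targets lie in the cube, so Lemma 3.2 gives $\xi\le8$ and $\alpha\sqrt d\le1024d^3$.

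As long as $C_{t_0}/2\preceq C_t\preceq2C_{t_0}$, we have $C_t\preceq4A^2$. By (5) and Lemma C.1(b), this gives $\|g_t\|_{C_t}\le32d+\alpha\sqrt d\le G$. A segment has at most $\bar n$ updates, so
$$
\|\Theta_{t+1}-\Theta_{t_0}\|_{C_{t_0}}\le\sqrt2\,\bar n\eta G\le1/32 .
$$
By Lemma C.1(a), the comparison between covariances persists throughout the segment.

Integrating $\nabla^2F$ from $\Theta_t$ to $\Theta_{t+1}$ shows that $m_{t+1}^--m_t$ has norm at most $\eta G/(1-\eta G)^3\le2\eta G$. This holds in the inverse-covariance norm at either endpoint. The center (4) is thus within $2\eta G/\zeta\le1/32$ of the current mean, and after a cut the center equals the mean. Each target is within $1/32+1/T+1/16\le1/8$. $\square$

### C.2 Regret of the idealized run

Fix a comparator policy $\pi^*$ and let $u=x(\mu_{\pi^*})$. By A1, its expected total reward is at most $\sum_t\theta_t^\top u+2\tau$. By Lemma 3.2, $K$ always contains the cube $u+[-\varepsilon/4,\varepsilon/4]^d$.

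**The potential.** Let $N$ be the total number of cuts, and define
$$
\Psi=\ln\int_Ke^{\Theta^\top(x-u)}dx .
$$
Initially $\Psi=d\ln4$. Jensen's inequality on the cube around $u$ gives $\Psi\ge d\ln(\varepsilon/2)$ at all times.

By Lemmas C.1(a) and C.2, an update raises $\Psi$ by at most $\eta g_t^\top(m_t-u)+\eta^2G^2$. By Lemmas C.1(c) and C.2, a cut removes at least $1/e-1/8>1/5$ of the mass, and so lowers $\Psi$ by at least $1/5$. In particular, step 3 terminates. Summing these changes gives
$$
\sum_tg_t^\top(u-m_t)\le\frac{d\ln(8/\varepsilon)}\eta+\eta G^2T-\frac N{5\eta}. \tag{12}
$$

We also need a crude bound on the iterates. For a unit vector $v$, apply Lemma C.1(d) at the two points $u\pm\varepsilon v/4$ and add the results. This gives $\|C^{-1/2}\|\le T^{O(1)}(1+\|\Theta\|_2)$. By (5), the running maximum of $1+\|\Theta_t\|_2$ grows by at most a factor $T^{O(1)}$ per round. Hence
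$$
\ln(1+\|\Theta_t\|_2)=O(TL). \tag{13}
$$
All random variables below are therefore bounded.

**Decomposition.** Let $z_t$ be the center in round $t$ after any cuts. Let $\chi_t$ indicate a learning round, and let $\alpha_t$ be the value of $\alpha$ in that round. Then $\mathbf E\sum_t(\theta_t^\top u-R_t)=E_1+E_2+E_3$, where
$$
\begin{aligned}
E_1&=\mathbf E\sum_t\theta_t^\top(m_t-z_t),\\
E_2&=\mathbf E\sum_t\chi_t\big[\theta_t^\top(u-m_t)+\theta_t^\top z_t-R_t\big],\\
E_3&=\mathbf E\sum_t(1-\chi_t)\big[\theta_t^\top(u-m_t)+\theta_t^\top z_t-R_t\big].
\end{aligned}
$$
We use $\|\theta_t\|_1\le d$ throughout.

**Bounding $E_1$.** Let $z_t^-$ be the center in round $t$ before any cuts. Put $\ell_t=m_t-z_t$ and $\ell_t^-=m_t^--z_t^-$. Whether $t+1$ is a switch is independent of the history through round $t$. Given that history, (4) shows that $\ell_{t+1}^-$ has mean
$$
m_{t+1}^--(1-\zeta)z_t-\zeta m_t-(m_{t+1}^--m_t)=(1-\zeta)\ell_t .
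$$
Define the deterministic vectors $S_t=\sum_{k=t}^T(1-\zeta)^{k-t}\theta_k$, with $S_{T+1}=0$. Then $\theta_t=S_t-(1-\zeta)S_{t+1}$ and $\|S_t\|_1\le d/\zeta$. Since $\ell_1^-=0$,
$$
E_1=\sum_t\mathbf E\big[S_t^\top(\ell_t-\ell_t^-)\big].
$$
A summand vanishes unless round $t$ has a cut. In that case $\ell_t=0$ and $\|\ell_t^-\|_\infty\le4$. As $1/\eta\ge64G/\zeta$, we conclude that
$$
E_1\le\frac{4d}\zeta\,\mathbf EN\le\frac{\mathbf EN}{10\eta}. \tag{14}
$$

**Bounding $E_2$.** For $t>H$, let $\mathcal G_t$ be generated by all the switch indicators and by the history just before the action in round $t-H$. Then $\chi_t$ is $\mathcal G_t$-measurable. On $\{\chi_t=1\}$, so are $m_{t-H}$, $z_t$ and the segment's quantities $\pi,A,\hat z,\xi,b$.

The switch indicators are independent of all other sources of randomness. Hence, on $\{\chi_t=1\}$, Assumption A1 shows that the law of $(s_t,I_t,a_t)$ given $\mathcal G_t$ is within $1/T$ of $\mu_\pi$ in total variation. We work on this event, and recall that $1/T\le\varepsilon\le\xi$.

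*The reward collected.* The targets average to $\hat z$, so Lemma 3.2 gives $\|x(\mu_\pi)-\hat z\|_\infty\le2d\xi$. Also $|\theta_t^\top(\hat z-z_t)|\le\|\theta_t\|_{C_{t_0}}/T\le2d/T$. Therefore
$$
\theta_t^\top z_t-\mathbf E[R_t|\mathcal G_t]\le2d^2\xi+(2d+1)/T\le\alpha_t . \tag{15}
$$

*The bias of the estimate.* Under $\mu_\pi$, the vector $A\hat\theta_t$ has mean
$$
16d\sum_{j=1}^de_j\,\big(y_{(+,j)}(\mu_\pi)-y_{(-,j)}(\mu_\pi)\big)^\top\theta_t .
$$
Replacing each $y_i$ by $z^i/(2d)$ turns this into $A\theta_t$, and changes it by at most $32d^{5/2}\xi$ in Euclidean norm. Since $\|A\hat\theta_t\|_2\le16d$, the mixing error adds at most $32d/T$. Put $\tilde\theta_t=\mathbf E[\hat\theta_t|\mathcal G_t]$. Using $C_t\preceq4A^2$, we get
$$
\|\theta_t-\tilde\theta_t\|_{C_t}\le128d^{5/2}\xi=\alpha_t .
$$
Lemma C.1(d) now gives
$$
(\theta_t-\tilde\theta_t)^\top(u-m_t)\le-\alpha_t\Theta_t^\top(u-m_t)+4d\alpha_t . \tag{16}
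$$
The first term on the right is exactly the contribution of the shrinkage to $g_t^\top(u-m_t)$.

*The noise of the estimate.* Given $\mathcal G_t$, the variable $(\tilde\theta_t-\hat\theta_t)^\top(u-m_{t-H})$ has mean zero. There are no cuts in rounds $t-H+1,\dots,t$, so Lemma C.2 gives
$$
(\tilde\theta_t-\hat\theta_t)^\top(m_{t-H}-m_t)\le H\cdot64d\cdot2\eta G\le\eta HG^2 . \tag{17}
$$

Write $\theta_t=\hat\theta_t+(\theta_t-\tilde\theta_t)+(\tilde\theta_t-\hat\theta_t)$ and combine (12) with (15)–(17). This yields
$$
E_2\le\frac{d\ln(8/\varepsilon)}\eta+2\eta HG^2T-\frac{\mathbf EN}{5\eta}+5d\,\mathbf E\sum_t\chi_t\alpha_t . \tag{18}
$$

*The total matching error.* Let $b_t$ be the segment's function $b$ evaluated at $(s_t,a_t)$. By Lemma 3.2 and mixing,
$$
\alpha_t\le512d^{5/2}\big(\mathbf E[b_t|\mathcal G_t]+2\varepsilon\big).
$$
There are at most $2dL$ segments over which $\det\Lambda_t$ more than doubles, and each has at most $\bar n$ learning rounds. In all other segments, Lemma A.1(c) gives $b_t\le\sqrt2\,\kappa\|\phi_t\|_{\Lambda_t^{-1}}$. By Lemma A.1(b) and the Cauchy–Schwarz inequality,
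$$
\mathbf E\sum_t\chi_t\alpha_t\le1024d^{5/2}\Big(dL\bar n+\kappa\sqrt{dLT}+\varepsilon T\Big). \tag{19}
$$

**Bounding $E_3$.** Each summand is at most $1+4d\le5d$, so it suffices to count the rounds with $\chi_t=0$.

- The first $H$ rounds of the segments contribute at most $H(1+\zeta T)$ in expectation.
- Rounds at least $\bar n$ steps after their switch contribute at most $Te^{-\zeta\bar n}\le1$.
- Idle rounds contribute at most 1, by Lemma 3.1.

It remains to count rounds in exploration segments. Call a segment *informative* if it plays a pair with $b>1/2$. Such a segment multiplies $\det\Lambda_t$ by at least $1+1/(4\kappa^2)$, so there are at most $5\kappa^2dL$ of them.

Condition on the start of an exploration segment at a time $t\le T-n$. Its expected length is at most $2n$, and it lasts at least $n$ rounds with probability at least $1/2$. By Lemma 3.1(a) and the independence of the switches, it is informative with probability at least $1/8$. These segments therefore contribute at most $2n\cdot8\cdot5\kappa^2dL$ rounds in expectation. Segments starting later contribute at most $n$. Thus
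$$
E_3\le5d\big(H(1+\zeta T)+2+n+80n\kappa^2dL\big). \tag{20}
$$

**Combining the bounds.** By (6),
$$
\kappa=\widetilde O(d^{3/2}\tau^2),\qquad\varepsilon=\widetilde O(\sqrt d\,\tau^2/n),\qquad1/\eta=\widetilde O(d^3n),\qquad\eta G^2=O(d^3/n).
$$
Adding (14) and (18)–(20) gives
$$
\mathbf E\sum_t(\theta_t^\top u-R_t)+\frac{\mathbf EN}{10\eta}\le\Gamma,\qquad
\Gamma=\widetilde O\Big(\frac{d^4\tau^2T}n+d^5\tau^4n+d^{11/2}\tau^2\sqrt T\Big). \tag{21}
$$
With the value of $n$ in (6), $\Gamma$ has the order stated in the theorem.

### C.3 Implementation

We may assume that $\Gamma\le T$, since otherwise the regret bound is trivial. The first term in (21) is at least $-T$, so $\mathbf EN\le20\eta T\le T$. By Markov's inequality, the idealized run makes more than $T^2$ cuts with probability at most $1/T$.

Step 3 requires a covariance up to a constant factor, and at most two means to accuracy $\zeta/(4T)$ in their inverse-covariance norms. The densities are exponential on explicit polytopes. Each polytope has at most $2d+T^2$ facets, lies in $[-2,2]^d$, and contains a cube of side $\varepsilon/2$. Log-concave rounding and sampling (Lovász and Vempala, 2006) provide these estimates with failure probability $T^{-3}$, in time polynomial in $d$, $T$ and $\ln(1+\|\Theta\|_2)$. By (13), this time is polynomial, and we impose it as a limit on every call.

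Step 3 is executed $O(T^2)$ times. The actual and idealized runs can therefore be coupled to agree with probability $1-O(1/T)$. Their expected total rewards differ by $O(1)$, so
$$
\mathrm{Reg}_T\le\Gamma+2\tau+O(1).
$$

Finally, each exploration test solves $n$ ridge regressions, and each call to Realize solves $O(d^2M)$ problems of the form (3). The proof uses only that the objective attained in (3) is at most $2\beta B$. After doubling $c_0$, it therefore suffices to solve (3) to additive accuracy $\beta B$. All of these computations take polynomial time and involve only features of visited states. $\square$
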